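# CONVEX SOUSLIN SETS AND ABSOLUTELY CONTINUOUS SOLUTIONS OF DUAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear control systems with bounded measurable coefficients, finitely many linear constraints on the states and controls, and absolutely continuous states. We show that the projections of their attainable sets are exactly the convex Souslin sets. Hence these systems have no general theorem of the alternative, and no exact dual, defined by Borel conditions on a Polish space. For a strictly feasible linear-quadratic problem with constant matrices and a time-dependent cost, the endpoint costs which admit an absolutely continuous optimal costate can form a set that is not Borel. When all the data are constant and rational, and the dimension may vary, deciding whether such a costate exists is at least as hard as deciding truth in first order arithmetic.

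## 1. Introduction

Murray [11] studied a convex control problem with linear constraints on the states and controls, together with a dual problem of the same form. The constraints of either problem can force the arcs of the other to jump, and he gave sufficient conditions for both to have absolutely continuous solutions. It is natural to ask for conditions that are also necessary, of the kind that the theorems of Gale and Tucker provide in linear programming. We show that in general there are none.

The reason is found by determining which sets are attainable. Theorem 1 says that the projections of attainable sets are exactly the convex Souslin sets. Infinitely differentiable coefficients suffice, and bounded sets can be obtained with fixed integer matrices and a measurable right-hand side. Corollaries 1 and 2 then exclude any theorem of the alternative, and any exact dual, given by Borel conditions on a Polish space.

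Theorems 2 and 3 concern linear-quadratic problems which satisfy the hypotheses of Murray's dual existence theorem, except that one constraint is a pure state constraint. With a time-dependent cost, the set of endpoint costs for which the dual has a solution need not be Borel. With constant rational data, in varying dimension, dual existence cannot be defined by any arithmetical formula. We do not determine which sets are attainable when all the data are constant.

Earlier work deals with jumps either by excluding them or by admitting them. The conditions of [11] rest on Rockafellar [15], and Hager [6] obtains Lipschitz multipliers from linear independence of the active constraints. Rockafellar [16], Murray [12] and Shindin and Weiss [18] allow arcs of bounded variation. In finite dimensions an exact dual can exist without any constraint qualification, as Ramana [13] showed for semidefinite programs.

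Hardness and undecidability results for linear control systems can be found in [4], [5] and [8]. Asarin and Maler [2] reach every arithmetical level by using infinitely many switches in finite time, in systems that are not convex. Section 5 borrows that idea. Andretta and Marcone [1] place existence and uniqueness for scalar differential equations in the Borel hierarchy. We know of no earlier example of linear constraints whose attainable set is not Borel.

## 2. The primal and dual problems

Let $T=[t_0,t_1]$. The primal problem of [11] is

$$
(P)\qquad \text{minimize } \Psi_P=l(x(t_0),x(t_1))+\int_T[a(t)x+f(t,u)]\,dt
$$

subject to

$$
\dot x=A(t)x+B(t)u+c(t),\qquad C(t)x+E(t)u+d(t)\ge0,\qquad u\ge0. \tag{1}
$$

The state $x:T\to\mathbf R^n$ is absolutely continuous, $u$ is measurable, and the coefficients are measurable and essentially bounded. The functions $l$ and $f(t,\cdot)$ are convex. All constraints hold almost everywhere. The dual problem is

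$$
(D)\qquad \text{minimize } \Psi_D=m(p(t_0),p(t_1))+\int_T[pc+wd+f^*(t,u^*)]\,dt
$$

subject to

$$
\dot p=-pA-wC+a,\qquad pB+wE\le u^*,\qquad w\ge0 .
$$

Here $p$ is absolutely continuous, $w$ and $u^*$ are measurable, $f^*$ is the conjugate of $f$, and

$$
m(p_0,p_1)=\sup_{x_0,x_1}\{p_0x_0-p_1x_1-l(x_0,x_1)\}.
$$

Weak duality, $\inf\Psi_P\ge-\inf\Psi_D$, always holds [11, Theorem 1].

We only need finite $f$. The *attainable set* $C_L$ then consists of the pairs $(x(t_0),x(t_1))$ given by solutions of (1). Theorem 3(b) of [11] gives strong duality, and an optimal solution of a feasible (D), under three hypotheses:

- $f$ satisfies certain growth and integrability conditions;
- the relative interiors of $\operatorname{dom} l$ and $C_L$ meet;
- $E\ge0$, and each row of $E$ has an entry bounded away from zero.

DEFINITION. Problem (P) is *nearly regular* if it has the following properties.

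(i) The constraints are $\dot x=Bu$, $x\le Eu$, $u\ge0$, where $B$ and $E$ are constant integer matrices, $E\ge0$, and only the last row of $E$ is zero.

(ii) The vector $a$ is constant, $f(t,u)=\frac12|u|^2+b(t)u$ with $b$ bounded and measurable, and $l$ is linear on a subspace and $+\infty$ off it.

(iii) Some solution of (1) satisfies all the inequalities with a positive margin, and its endpoints lie in $\operatorname{dom}l\cap\operatorname{int}C_L$.

Such a problem meets all three hypotheses, except in the row which gives the constraint $x_n\le0$. We will construct these problems from their duals.

DEFINITIONS. A *standard system* for an absolutely continuous arc $(\xi,\zeta)$, with $\zeta$ scalar, consists of

$$
G\xi+H\dot\xi+g\zeta\le b(t),\qquad |\xi_i|,\ |\zeta|\le M, \tag{2}
$$

$$
|\dot\xi_i|\le M,\qquad \dot\zeta\ge-M,\qquad \zeta(t_0)=\zeta(t_1)=0,\qquad \xi_i(t_0)=\omega_i\quad(i\le N). \tag{3}
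$$

Here $G,H,g$ are constant with integer entries, $M$ is a positive integer, and $b$ is bounded and measurable. The system is *approximately solvable* if there are arcs satisfying (3) whose violations of (2) tend to zero in $L^2$.

PROPOSITION 1. *A standard system determines a nearly regular problem, in which $B$ and $E$ depend only on $G,H,g$, and $\omega$ enters only as the coefficient vector of $l$. Suppose the system is approximately solvable. Then $(x,u)=(0,0)$ is the unique optimal solution of (P), and*

$$
\min\Psi_P=-\inf\Psi_D=0 .
$$

*Moreover (D) has an optimal solution if and only if the system is solvable.*

PROOF. Add coordinates $\tilde\xi$ with the constraints $\xi+\tilde\xi=0$ and $|\tilde\xi_i|\le M$. In each inequality, written in the form "$\le$", replace every negative multiple of $\dot\xi_i$ by the corresponding positive multiple of $\dot{\tilde\xi}_i$. Put $p=(\xi,\tilde\xi,\zeta)\in\mathbf R^n$ and $a=-(M,\dots,M)$. Apart from the end conditions, the system becomes

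$$
\dot p=w+a,\qquad w\ge0,\qquad pB+wE\le b(t),
$$

with a new vector $b$. The matrix $E$ is as in (i). The columns of $B$ include all the unit coordinate vectors and their negatives.

Take $A=0$, $C=-I$, $c=d=0$, and $f$ as in (ii). Let $l=\sum_{i\le N}\omega_ix_i(t_0)$ on the subspace

$$
x_i(t_0)=0\quad(N<i<n),\qquad x_i(t_1)=0\quad(i<n).
$$

Then $m$ is the indicator function of the end conditions in (3). There is a constant $u>0$ with $Bu=0$. Together with $x=(0,\dots,0,-1)$ it satisfies the inequalities strictly. Since $B$ is onto, small perturbations of this pair give all nearby endpoints. So (iii) holds.

When $m=0$ we have $\Psi_D=\frac12\int_T|u^*-b|^2dt$. Approximate solvability therefore gives $\inf\Psi_D=0$, and this value is attained exactly when the system is solvable.

By weak duality $(0,0)$ is optimal for (P). If an optimal pair had $u\ne0$, half of it would have negative cost. Hence $u=0$ and $x$ is constant. The end conditions and $\Psi_P=0$ then give $x=0$. *Q.E.D.*

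A subset of $\mathbf R^N$ is a *Souslin set*, also called an analytic set, if it is empty or is a continuous image of $\mathbf N^{\mathbf N}$. We use the following facts from [7, Section 14]. Continuous images of Borel subsets of Polish spaces are Souslin. Souslin sets are closed under continuous images, finite products, and countable unions and intersections. The circle has a Souslin subset whose complement is not Souslin.

## 3. Construction of the attainable set

Let $K\subset\mathbf R^N$ be a convex Souslin set. Then

$$
\hat K=\{0\}\cup\{\lambda(1,\omega):\lambda>0,\ \omega\in K\}
$$

is a convex Souslin cone in $\mathbf R^{N+1}$.

We work on $T=[0,1]$ with the state $(\theta,\alpha,\beta,s,r,\zeta)$. The last five coordinates are scalars, and $\theta=(\mu,z,Q)$, where $\mu\in\mathbf R$, $z\in\mathbf R^{N+1}$ and $Q$ is a symmetric matrix of order $N+1$. At all times we require every coordinate of the state to lie in $[-\mu,\mu]$, and

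$$
\dot\theta=0,\qquad 0\le\alpha\le s,\qquad |\dot\alpha|,\ |\dot\beta|,\ |\dot s|,\ |\dot r|\le2\mu,\qquad \dot\zeta\ge-2\mu. \tag{4}
$$

The other constraints come in finitely many groups, which we call *instructions*. In the table, $\eta$ is any coordinate of $(\theta,\alpha,\beta)$ or its negative.

| Instruction | Constraints |
|---|---|
| CLEAR | $s=0$ |
| FREE | $\dot s\le0,\quad r=\zeta=0$ |
| HOLD | $\dot s\le0,\quad \dot\alpha=\dot\beta=0,\quad r=\zeta=0$ |
| ADD($\eta$) | $\dot s\le0,\quad \dot\alpha=\dot\beta=0,\quad \dot r\le\eta$ |
| WALL | $\dot s\le\beta,\quad \dot\alpha=\dot\beta=0,\quad \dot r=\zeta-\beta,\quad r+\alpha\ge0$ |

A *program* on an interval is a countable family of disjoint open subintervals, of full measure, each carrying an instruction. A *solution* is an absolutely continuous arc which obeys the standing constraints and the instructions.

Absolute continuity matters in WALL. There $r+\alpha$ is the distance of a particle from a wall. If the particle starts at the wall and is moving into it, only an impulse can stop it. If it starts at any positive distance, an integrable force is enough.

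PROPOSITION 2. *Let $J\subset[0,1]$ be an interval and let $\mathcal G$ be a closed convex cone in $(\theta,\alpha,\beta)$-space. There is a program on $J$, called the cell for $\mathcal G$, with the following properties.*

(a) *In every solution $(\alpha,\beta)$ has a constant value $(\alpha_J,\beta_J)$ on the middle half of $J$, and $(\theta,\alpha_J,\beta_J)\in\mathcal G$. If $\beta_J>0$ then $\alpha_J>0$. Also $s\ge\alpha_J$ on the closure of the first three quarters of $J$, while $\dot s\le\beta_J$ on the third quarter and $\dot s\le0$ elsewhere.*

(b) *Let $\mu=1$, and let the coordinates of $\theta$ lie in $[-1,1]$. Let $(\theta,\alpha_J,\beta_J)\in\mathcal G$, where either $\alpha_J=\beta_J=0$ or $0<\alpha_J\le\beta_J\le|J|/8$. Let $s$ be absolutely continuous, with $\alpha_J\le s\le1$, with $0\le\dot s\le\beta_J$ on the third quarter, and with $\dot s=0$ elsewhere. Then $\theta$ and $s$ belong to a solution in which $\alpha,\beta,r,\zeta$ vanish at both ends of $J$ and $\int_J|\dot\zeta|\le|J|$.*

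PROOF. Put FREE on the first and last quarters and WALL on the third. Write

$$
\mathcal G\cap\{\mu\ge0\}=\bigcap_{j\ge1}\{\lambda_j\ge0\},
$$

where the $\lambda_j=\sum_i\lambda_{ji}\eta_i$ are nonzero linear forms in the coordinates $\eta_i$ of $(\theta,\alpha,\beta)$. Divide the second quarter into an infinite sequence of consecutive intervals. On the $j$th, put HOLD, followed by a block of the instructions ADD($\operatorname{sgn}(\lambda_{ji})\eta_i$), with lengths proportional to $|\lambda_{ji}|$.

(a) On the middle half $\dot\alpha=\dot\beta=0$. Since $r$ vanishes at both ends of the $j$th block, integrating $\dot r\le\eta$ gives $\lambda_j(\theta,\alpha_J,\beta_J)\ge0$.

The HOLD intervals accumulate at the start of WALL, so $r=\zeta=0$ there. If $\beta_J>0$, continuity of $\zeta$ makes $\dot r$ negative just afterwards, and then $\alpha_J\ge-r>0$. The assertions about $s$ follow from $\alpha\le s$ and the table.

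(b) Raise $\alpha$ and $\beta$ linearly on the first quarter and lower them linearly on the last. On each block let $\dot r$ be the current $\eta$ minus the mean of $\eta$ over the block. This mean lies in $[0,1]$, so $\dot r\le\eta$ and $|\dot r|\le2$. Outside the blocks and WALL put $r=0$, and outside WALL put $\zeta=0$.

If $\beta_J=0$, put $r=\zeta=0$ on WALL as well. Otherwise let $\zeta$ rise linearly from $0$ to $2\beta_J$ in the time

$$
\delta=\min(|J|/8,\ \alpha_J/\beta_J),
$$

and fall linearly to $0$ over the rest of WALL. Then $\dot\zeta\ge-2$, and the variation of $\zeta$ is $4\beta_J\le|J|$. The function $r=\int(\zeta-\beta_J)$ returns to zero at the end of the rise and again at the end of the fall. It is at least $-\beta_J\delta\ge-\alpha_J$ during the rise, and is nonnegative during the fall. The remaining bounds are immediate. *Q.E.D.*

The bounds on the derivatives in (b) are summable over disjoint cells. So the functions $\alpha,\beta,r,\zeta$ from countably many cells, extended by zero, combine into absolutely continuous functions.

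Next we arrange cells so that $s$ can leave zero only if the range of $Q$ meets a given Souslin set. We use the Kleene–Brouwer order on finite sequences of natural numbers [7, Section 2.G]. In this linear order, $\sigma\prec\tau$ if $\sigma$ properly extends $\tau$, or if $\sigma$ is smaller at the first place where they differ.

If $\sigma_1\succ\sigma_2\succ\cdots$, there is a $\nu\in\mathbf N^{\mathbf N}$ such that each initial segment $\nu|k$ is extended by all but finitely many $\sigma_j$. Indeed the first entries are eventually defined and nonincreasing, hence eventually constant, and the argument repeats for each later entry.

PROPOSITION 3. *Let $Z$ be a Souslin subset of the closed unit ball of $\mathbf R^{N+1}$, and let $I\subset[0,1]$ be an interval. There is a program on $I$ with the following properties.*

(a) *If a solution has $s=0$ at the left end of $I$ and $s>0$ at the right end, then the range of $Q$ meets $Z$.*

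(b) *Let $\theta=(1,z,\frac12zz^{\mathsf T})$ with $|z|\le1$, and let $0<\varepsilon\le\frac18$. There is a solution in which $\alpha,\beta,r,\zeta$ vanish at both ends, $\int_I|\dot\zeta|\le|I|$, and $s$ goes from $0$ to a value in $[0,\varepsilon]$. This value is positive if $z\in Z$.*

PROOF. If $Z$ is empty, use FREE. Otherwise let $\phi$ map $\mathbf N^{\mathbf N}$ continuously onto $Z$. For each finite sequence $\sigma$ define

$$
\Lambda_\sigma=\{\lambda\in\mathbf R^{N+1}:\lambda\cdot\phi(\nu)\ge1\text{ for every }\nu\text{ extending }\sigma\},
$$

$$
\mathcal G_\sigma=\{(\theta,\alpha,\beta):\alpha\le\lambda^{\mathsf T}Q\lambda\text{ for every }\lambda\in\Lambda_\sigma\}.
$$

Choose positive numbers $h_\sigma$ with sum $|I|$. Let $J_\sigma$ be the open interval of length $h_\sigma$ which starts at distance $\sum_{\tau\prec\sigma}h_\tau$ from the left end of $I$. These intervals are disjoint, have full measure, and lie in the order $\prec$. Put the cell for $\mathcal G_\sigma$ on $J_\sigma$.

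(a) Let $t^*$ be the last zero of $s$. For each small $\delta>0$ we have $\dot s>0$ on a set of positive measure in $(t^*,t^*+\delta)$. So this interval meets the third quarter of some cell $J$ with $\beta_J>0$. By Proposition 2(a), $s\ge\alpha_J>0$ on the closure of the first three quarters of $J$. As $s(t^*)=0$, the left end of $J$ lies in $(t^*,t^*+\delta)$.

We therefore have a sequence $\sigma_1\succ\sigma_2\succ\cdots$ whose cells all have $\alpha_J>0$. Let $\nu$ be as above, and suppose that $\phi(\nu)$ is not in the range of $Q$. Since $Q$ is symmetric, there is a $\lambda$ with $Q\lambda=0$ and $\lambda\cdot\phi(\nu)=2$. By continuity of $\phi$, we have $\lambda\in\Lambda_{\sigma_j}$ for large $j$. This gives $\alpha_J\le0$ in those cells, a contradiction.

(b) If $z\notin Z$, take $s=0$ and $\alpha_J=\beta_J=0$ in every cell. This is allowed because $Q$ is positive semidefinite.

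If $z=\phi(\nu)$, do the same with $\alpha_J,\beta_J$ in all cells except the cells $J=J_{\nu|k}$. In these put $\beta_J=\varepsilon|J|$. Let $\dot s=\beta_J$ on their third quarters and $\dot s=0$ everywhere else. The intervals $J_{\nu|k}$ move to the left as $k$ increases, so $s$ is positive at the left end of each one. Let $\alpha_J$ be the smaller of that value and $\beta_J$. For $\lambda\in\Lambda_{\nu|k}$ we have

$$
\lambda^{\mathsf T}Q\lambda=\tfrac12(\lambda\cdot z)^2\ge\tfrac12\ge\alpha_J .
$$

So Proposition 2(b) applies in every cell. *Q.E.D.*

Convex constraints cannot force $Q$ to have rank one. The next result shows that, because $K$ is convex, this does not matter. For each nonzero rational vector $y\in\mathbf R^{N+1}$ put

$$
g_y(\theta)=y\cdot z+|Qy|-2\mu,\qquad Z_y=\{z'\in\hat K:|z'|\le1,\ y\cdot z'>1\}.
$$

The function $g_y$ is convex and positively homogeneous, and $Z_y$ is Souslin.

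PROPOSITION 4. (a) *If the range of $Q$ meets $Z_y$ whenever $g_y(\theta)>0$, then $z\in\hat K$.*

(b) *If $z\in\hat K$, $|z|\le1$ and $\theta=(1,z,\frac12zz^{\mathsf T})$, then $z\in Z_y$ whenever $g_y(\theta)>0$.*

PROOF. (a) Let $V$ be the range of $Q$, and suppose $z\notin\hat K$. We first find a vector $\lambda$ such that

$$
\lambda\cdot z'\le0\quad(z'\in\hat K\cap V),\qquad \lambda\cdot z+|Q\lambda|>0 .
$$

If $z\notin V$, take $\lambda\perp V$ with $\lambda\cdot z>0$. If $z\in V$, separate $z$ from the convex cone $\hat K\cap V$ within $V$. This gives a nonzero $\lambda\in V$ which satisfies the first condition and has $\lambda\cdot z\ge0$. A symmetric matrix is injective on its range, so $Q\lambda\ne0$.

Scale $\lambda$ so that $\lambda\cdot z+|Q\lambda|>2\mu$. Choose a nonzero rational $y$ with $|y-\lambda|<1$ and $g_y(\theta)>0$. Every $z'\in\hat K\cap V$ with $|z'|\le1$ then has $y\cdot z'<1$. So $V$ misses $Z_y$, contrary to the hypothesis.

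(b) Here $g_y(\theta)\le y\cdot z+\frac12|y\cdot z|-2$, so $g_y(\theta)>0$ implies $y\cdot z>1$. *Q.E.D.*

We can now characterize the attainable sets.

THEOREM 1. *For a set $K\subset\mathbf R^N$ the following are equivalent.*

(a) *$K$ is a linear image of the attainable set of some constraints (1).*

(b) *There are constraints (1), with infinitely differentiable coefficients and $n=N+6+\frac12(N+1)(N+2)$, for which $K$ is the set of feasible values of the first $N$ coordinates of $x(t_0)$.*

(c) *$K$ is a convex Souslin set.*

*If $K$ is a bounded convex Souslin set, it is also obtained as the set of feasible values of these coordinates with $c=0$ and constant integer matrices $A,B,C,E$ depending only on $N$. In that case only the bounded measurable vector $d$ depends on $t$ and $K$.*

PROOF. Clearly (b) implies (a).

Give the arcs the norm of $W^{1,1}$ and the controls the topology of convergence in measure. The solutions of (1) form a convex subset of a Polish space. This subset is closed, as one sees by passing to almost everywhere convergent subsequences. The endpoint map is linear and continuous, so (a) implies (c).

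Assume (c). Divide $[0,1)$ into a sequence of consecutive intervals, one for each nonzero rational $y$. Divide the interval for $y$ into four equal parts, which carry in order

1. CLEAR;
2. the program of Proposition 3 for $Z_y$;
3. the cell for the cone $\{\beta\ge\varepsilon_yg_y(\theta)\}$, where $\varepsilon_y=|J|/(16|y|)$ and $J$ is this third part;
4. FREE.

Consider a solution, and a $y$ with $g_y(\theta)>0$. In the third part $\beta_J>0$, so $s\ge\alpha_J>0$ at the left end of that part. By Proposition 3(a) the range of $Q$ meets $Z_y$. Proposition 4(a) now shows that $z\in\hat K$.

Conversely let $z\in\hat K$ with $|z|\le1$, and take $\theta=(1,z,\frac12zz^{\mathsf T})$. In the first part let $\alpha,\beta,s,r,\zeta$ be zero. In the second use Proposition 3(b), with $\varepsilon=|J|/8$. In the third keep $s$ constant and take

$$
\beta_J=\varepsilon_y\max(g_y(\theta),0)\le|J|/8,\qquad \alpha_J=\min(\beta_J,s).
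$$

If $\beta_J>0$, then $z\in Z_y$ by Proposition 4(b), and so $s>0$. Thus Proposition 2(b) applies. In the fourth part lower $s$ linearly to zero. These pieces combine into a solution on $[0,1]$ with $\zeta(0)=\zeta(1)=0$. All the constraints are homogeneous, so there is such a solution for every $z\in\hat K$ and every positive $\mu\ge|z|$.

It remains to put the program in the form (1). Each instruction consists of linear inequalities $h\le0$ with integer coefficients, in which $\dot\zeta$ does not occur. The standing constraints imply $h\le4\mu$. So the program is equivalent to the finitely many inequalities

$$
h\le4\chi_h(t)\mu, \tag{5}
$$

where $\chi_h=0$ when $h\le0$ is in force and $\chi_h=1$ otherwise. Substitute $z=(1,\omega)$, and write each velocity as the difference of two nonnegative controls. We obtain constraints (1), of the stated dimension, whose feasible values of $\omega$ form $K$.

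To make the coefficients smooth, let $\psi_j\ge0$ be a $C^\infty$ function which is positive exactly on the $j$th interval of the program. Scale it so that its derivatives of orders $0,\dots,j$ are bounded by $2^{-j}$. Then $\psi=\sum\psi_j$ is positive almost everywhere, and $\psi$ and all the $\psi\chi_h$ are $C^\infty$. Multiplying (5) by $\psi$ proves (b).

If $K$ is bounded, leave (5) unscaled and replace $\mu$ by a positive integer which bounds $|(1,\omega)|$ on $K$. The functions $\chi_h$ then occur only in $d$. *Q.E.D.*

## 4. Alternatives, exact duals and optimal costates

Fix a Souslin subset $S$ of the unit circle whose complement $S^c$ in the circle is not Souslin. Let $K_S$ be the union of $S$ and the open unit disc. It is a bounded convex Souslin set.

A theorem of the alternative says that a system has no solution exactly when some certificate exists. The certificate might be an arc, a measure, a distribution, or a sequence of these. Each of these can be coded by a sequence of real numbers, and so by a point of a Polish space.

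COROLLARY 1. *There are constraints (1), with constant integer matrices and bounded measurable $d$, which have the following property when the first two coordinates of $x(t_0)$ are prescribed to be $\omega$. There is no Polish space $Y$ and Borel set $\Gamma\subset\mathbf R^2\times Y$ such that the constraints are infeasible if and only if $(\omega,y)\in\Gamma$ for some $y$.*

PROOF. Apply Theorem 1 to $K_S$. If $\Gamma$ existed, the complement of $K_S$ would be Souslin, and so would $S^c$. *Q.E.D.*

Nor can duality gaps always be removed by choosing a different dual problem.

COROLLARY 2. *There is a problem (P) with a linear objective, constant integer matrices and bounded measurable $d$, whose value $v(\omega)$, as a function of two prescribed initial coordinates, is finite on the closed unit disc but cannot be written there as*

$$
v(\omega)=\sup_{y\in Y}\Phi(\omega,y)
$$

*with $Y$ a Polish space and $\Phi$ an extended real-valued Borel function.*

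PROOF. Apply Theorem 1 to the convex Souslin set

$$
(K_S\times[0,1])\ \cup\ \{(\omega,1):|\omega|\le1\},
$$

and minimize the third coordinate. Then $v=0$ on $K_S$ and $v=1$ on $S^c$. The set where a supremum of the stated kind is positive is Souslin, whereas $S^c$ is not. *Q.E.D.*

A strictly convex cost and strict feasibility do not remove the difficulty. It reappears in the existence of costates.

THEOREM 2. *For each $N$ there are constant integer matrices $B,E$ with the following property. For every bounded convex Souslin set $K\subset\mathbf R^N$ there is a family of nearly regular problems $(P_\omega)$, $\omega\in\mathbf R^N$, which have these matrices and differ only in the coefficient vector $\omega$ of $l$, such that for all $\omega$ in the closure of $K$:*

(a) *zero is the unique optimal solution of $(P_\omega)$, and there is no duality gap;*

(b) *the dual problem $(D_\omega)$ has an optimal solution if and only if $\omega\in K$.*

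*The only coefficient that depends on $t$ is the measurable vector $b$ in the cost.*

PROOF. Consider the last system in the proof of Theorem 1, in which $\mu$ is a fixed integer. Add the end conditions $\zeta(0)=\zeta(1)=0$ and the redundant bounds with $M=2\mu$. The result is a standard system whose matrices depend only on $N$, and it is solvable exactly when $\omega\in K$.

Let $\omega$ lie in the closure of $K$. Take a solution for $\omega'\in K$ and replace its constant coordinates $\omega'$ by $\omega$. This arc satisfies (3), and it violates (2) by at most a fixed multiple of $|\omega-\omega'|$. So the system is approximately solvable, and Proposition 1 gives the result. *Q.E.D.*

COROLLARY 3. *There is a family of nearly regular problems, differing only in two coefficients $\omega$ of the endpoint cost, for which the set of $\omega$ where the dual has no optimal solution is not Souslin. In particular the set where it has one is not Borel.*

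PROOF. Take $K=K_S$ and intersect with the circle. *Q.E.D.*

Thus, once a single row of $E$ may vanish, no condition that is Borel in the data is both necessary and sufficient for an absolutely continuous optimal costate.

## 5. Problems with constant data

So far the complexity has been stored in a function of time. We now show that dual existence escapes every arithmetical description even when the problem is given by finitely many rational numbers.

DEFINITIONS. Let $\Pi\subset[-1,1]^k\times[-1,1]^k$ be a nonempty rational polytope. A *chain* is an infinite sequence $\eta_0,\eta_1,\dots$ with $(\eta_j,\eta_{j+1})\in\Pi$, in which certain coordinates of $\eta_0$ have prescribed rational values. When a coordinate $e$ is singled out, we prescribe $e(\eta_0)=0$ and call the chain *vanishing* if $\limsup e(\eta_j)\le0$.

Chains are the infinite runs of the linear-constraint loops surveyed in [3]. We fit them into a finite time by forcing a control to chatter. The fact that state constraints can cause chattering is familiar from Robbins [14].

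PROPOSITION 5. *From $\Pi$ and the prescribed values one can compute a standard system on $[0,2]$, with constant rational data, which is solvable if and only if there is a vanishing chain. It is approximately solvable if there is any chain.*

PROOF. With indices taken modulo 3, impose

$$
\ddot y_i=8\gamma_i+\gamma_{i+1}-6\gamma_{i+2},\qquad y_i\ge0,\qquad \gamma_i\ge0,\qquad \sum_i\gamma_i\le1,\qquad \int_0^t\sum_i\gamma_i\le1,
$$

with $y(0)=(1,\frac12,0)$ and $\dot y(0)=(-4,1,0)$. Let $I_j=[1-2^{-j},1-2^{-j-1}]$ for $j\ge0$, and let $\delta=|I_j|$. Suppose that at the start of $I_j$

$$
(y_j,y_{j+1},y_{j+2})=(4\delta^2,2\delta^2,0),\qquad (\dot y_j,\dot y_{j+1},\dot y_{j+2})=(-8\delta,2\delta,0). \tag{6}
$$

This is true for $j=0$. We have $\ddot y_j\le8$, with equality only if $\gamma_j=1$. The constraint $y_j\ge0$ at the end of $I_j$ therefore forces $\gamma_j=1$ almost everywhere on $I_j$. Integration then gives (6) for $j+1$, and shows that $y\ge0$ on $I_j$. So there is exactly one feasible $\gamma$. It has $\gamma_j=1$ on $I_j$, and it vanishes for $t>1$ by the integral constraint.

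Now add states $h_i\in\mathbf R^k$ and $\zeta$, and controls $\rho_i,\rho_i'$, with the linear constraints

$$
(\rho_i,\rho_i')\in\gamma_i\Pi,\qquad \dot h_i=\rho'_{i-1}-2\rho_i,\qquad \|h_i\|_\infty\le1-\gamma_{i+1},
$$

$$
\sum_ie(\rho_i)\le-\zeta\le\sum_i\gamma_i .
$$

Let $h_1(0)=h_2(0)=0$, and prescribe $h_0(0)$ in the same way as $\eta_0$.

In any solution the mean $(\eta_j,\eta_j')$ of $(\rho_j,\rho_j')$ over $I_j$ lies in $\Pi$. The state $h_{j+1}$ vanishes at the start of $I_j$ and at the end of $I_{j+1}$. Since $|I_j|=2|I_{j+1}|$, this gives $\eta_j'=\eta_{j+1}$. Similarly $\eta_0=h_0(0)$. Also $\zeta=0$ on $[1,2]$, so by continuity

$$
e(\eta_j)\le\max_{I_j}(-\zeta)\to0 .
$$

Thus we have a vanishing chain.

Conversely, given a chain, put $(\rho_j,\rho_j')=(\eta_j,\eta_{j+1})$ on $I_j$ and $h_0(0)=\eta_0$. Let $\varepsilon_j=\sup_{i\ge j}\max(e(\eta_i),0)$. Let $\zeta$ start at zero, be linear on each $I_j$, and equal $-\varepsilon_j$ at the right end of $I_j$. Then $\dot\zeta\ge-2$, and $\zeta$ is monotone on $[\frac12,1)$.

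If the chain is vanishing, putting $\zeta=0$ on $[1,2]$ gives a solution. Otherwise let $\zeta$ rise linearly to zero on $[1,1+\varepsilon]$. The violation is then at most $1$ and is confined to that interval.

Finally, regard $\dot y$ as a state, and each control as the velocity of a new state starting at zero. Clear denominators, and add the bounds in (2) and (3) with $M=8$, which the arcs just constructed satisfy. This gives a standard system. *Q.E.D.*

The next step makes a polytope carry out a computation. A convex relaxation of a machine allows false runs. We remove them with a budget which the true run uses up exactly.

PROPOSITION 6. *From an algorithm that writes an infinite word over a finite alphabet, one can compute a polytope and a rational initial point which have exactly one chain, together with a rational linear form for each letter. At each step of the chain at most one form equals $1$ and the others equal $0$. The letters indicated in this way spell the word.*

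PROOF. We use a machine with finitely many states $q$ and two counters $i,j\in\mathbf N$. Its moves are

$$
(q,i,j)\mapsto(\delta_0(q),\,i-1,\,j+\kappa(q))\quad(i>0),\qquad (q,0,j)\mapsto(\delta_1(q),\,j,\,0),
$$

where $\kappa(q)\in\mathbf N$. In one pass from $(i,0)$ to the next exchange of counters, such a machine can multiply $i$ by a constant, divide it by a constant divisor, or copy it while testing divisibility. By Minsky's coding of registers as exponents of primes [9, Chapter 14], these operations simulate any register machine. So we can compute a machine, with some states labelled by letters, whose run from $(q_0,1,0)$ spells the word.

Represent a configuration by

$$
Y=(Y_0,Y_1,Y_2,Y_3)=(\mathbf e_q,\,2^{-i},\,2^{-j},\,44^{-j}),\qquad W=44^{-i},
$$

where $\mathbf e_q$ is a unit coordinate vector. For each $q$ define two affine maps on points with $Y_0=\mathbf e_q$ and $Y_2,Y_3\in[0,1]$:

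$$
F_{q,0}(Y)=(\mathbf e_{\delta_0(q)},\,2Y_1,\,2^{-\kappa(q)}Y_2,\,44^{-\kappa(q)}Y_3,\,0)\qquad(0\le Y_1\le\tfrac12),
$$

$$
F_{q,1}(Y)=(\mathbf e_{\delta_1(q)},\,Y_2,\,1,\,1,\,Y_3)\qquad(Y_1=1).
$$

Let $\Pi_0$ be the convex hull of all the points $(Y,\tau,F_{q,\tau}(Y))$. Allow a step from $(Y,W)$ to $(Y',W')$ if $W,W'\in[0,1]$ and, for some $\tau$ and $\psi$,

$$
(Y,\tau,Y',\psi)\in\Pi_0,\qquad W'=44(W-\tau)+\psi .
$$

These steps form a rational polytope, and the true run is a chain. Mark the quantities of the true run with bars. For any chain with the same initial point, put

$$
\varepsilon=\|Y-\bar Y\|_\infty,\qquad \Delta=\bar W-W,\qquad \sigma=\tau-\max(2Y_1-1,0).
$$

By convexity $\sigma\ge0$ on $\Pi_0$. Since $\bar\sigma=0$, we have $|\tau-\bar\tau-\sigma|\le2\varepsilon$.

Write $(Y,\tau,Y',\psi)$ as a convex combination with one point from each piece. The total weight $\pi$ of the pieces other than $(\bar q,\bar\tau)$ satisfies

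$$
\pi\le\varepsilon+|\tau-\bar\tau|\le3\varepsilon+\sigma .
$$

All the points lie in a unit cube, and each $F_{q,\tau}$ has Lipschitz constant at most $2$ in the maximum norm. Hence

$$
\max(\varepsilon',|\psi-\bar\psi|)\le2(\varepsilon+\pi)+\pi\le11(\varepsilon+\sigma).
$$

Suppose $\Delta\ge3\varepsilon$, as is true initially. Then

$$
\Delta'\ge44(\Delta-2\varepsilon+\sigma)-11(\varepsilon+\sigma)\ge11\Delta+33\sigma\ge3\varepsilon' .
$$

So $\Delta\ge3\varepsilon$ and $\Delta'\ge11\Delta$ at every step. As $\Delta\le1$, we must have $\Delta=\varepsilon=0$ throughout, and the chain is the true run. The form for a letter is the sum of the coordinates of $Y_0$ over the states with that label. *Q.E.D.*

PROPOSITION 7. *Let an algorithm list affine functions $\lambda_1,\lambda_2,\dots$ on $[0,1]^N$ with dyadic rational coefficients. One can compute a polytope, a coordinate $e$ and prescribed initial values with the following properties. A chain exists if some $v\in[0,1]^N$ has $\sup_j\lambda_j(v)\le1$. A vanishing chain exists if and only if some $v\in[0,1]^N$ has*

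$$
\sup_j\lambda_j(v)\le1,\qquad \limsup_j\lambda_j(v)\le0 . \tag{7}
$$

PROOF. To the polytope of Proposition 6 add coordinates $v\in[0,1]^N$, $r\in[-1,1]$ and $e\in[0,1]$. Require $v'=v$. Initially $r=e=0$, and $v$ is not prescribed. The letters impose the following constraints.

- *Average:* $r'=\frac12\big(r+2^{-N}(s_0+\sum_is_iv_i)\big)$. There is one such letter for each $s\in\{-1,0,1\}^{N+1}$.
- *Double:* $r'\ge2r$.
- *Report:* $e'\ge r$ and $r'=0$.

At a step with no letter require $r'=r$. Each of these conditions consists of inequalities $h\le0$, with $h\le3$ on the cube. We impose them as $h\le3(1-\chi)$, where $\chi$ is the affine function which indicates that letter, or the absence of a letter.

By binary expansion, a suitable finite sequence of averages takes $r=0$ to $r=2^{-L}\lambda_j(v)$ for some $L\ge1$. Follow it by $L$ doubles and one report. This forces $e'\ge\lambda_j(v)$. If $\lambda_j(v)\le1$, it permits $e'=\max(\lambda_j(v),0)$. At all other steps $e'$ may be zero. Apply Proposition 6 to the concatenation of these words for $j=1,2,\dots$. *Q.E.D.*

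THEOREM 3. *From any sentence $\varphi$ of first order arithmetic one can compute a nearly regular problem on $[0,2]$, with constant rational data, such that:*

(a) *zero is the unique optimal solution of (P), and there is no duality gap;*

(b) *(D) has an optimal solution if and only if $\varphi$ is true in $\mathbf N$.*

*The dimension depends on $\varphi$. Consequently the set of nearly regular problems with constant rational data whose duals have optimal solutions is not arithmetical.*

PROOF. Let $X_0=\emptyset$, and let $X_{i+1}\subset\mathbf N$ be the halting set for machines with oracle $X_i$. By Post's theorem [17, Chapter 14], we can compute $R\ge1$ and $j_0$ such that $\varphi$ is true if and only if $j_0\notin X_R$.

For $X\subset\mathbf N$, let $H_k(X)$ be the set of $j<k$ for which machine $j$, with oracle $X$ and input $j$, halts within $k$ steps and asks only about numbers below $k$. This set is computable from $k$ and $X\cap[0,k)$, and $H_k(X_i)$ increases to $X_{i+1}$.

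We code sets by points of a parabola. A similar use of a parabola to overcome convexity appears in Monniaux [10]. Put

$$
\langle X\rangle=\sum_{j\in X}4^{-j-1},\qquad \Theta(X)=(\langle X\rangle,\langle X\rangle^2)\in[0,\tfrac13]^2 .
$$

For $k\ge1$ and $F\subset\{0,\dots,2k-1\}$, define an affine function on $\mathbf R^2$ by

$$
D_{k,F}(s_1,s_2)=4^{2k+1}\big(s_2-2\langle F\rangle s_1+\langle F\rangle^2\big).
$$

Its value at $\Theta(X)$ is $4^{2k+1}(\langle X\rangle-\langle F\rangle)^2$. This is always nonnegative. It is at least $1$ if $F$ and $X$ differ below $k$, and at most $4^{-2k}$ if $F=X\cap[0,2k)$.

Let $v=(v_1,\dots,v_R)$ with $v_i\in[0,1]^2$, and put $v_0=\Theta(X_0)=0$. For $k=1,2,\dots$ in turn, and for all $F$, list the functions

$$
\pm\big(v_{i+1}-\Theta(H_k(F))\big)_h-D_{k,F}(v_i)\qquad(0\le i<R,\ \ h=1,2), \tag{8}
$$

$$
\mathbf 1_F(j_0)-D_{k,F}(v_R). \tag{9}
$$

Suppose $v_i=\Theta(X_i)$, and consider the functions (8) for this $i$. If their upper limit is nonpositive, the choice $F=X_i\cap[0,2k)$ shows that $v_{i+1}=\Theta(X_{i+1})$. Conversely suppose $v_{i+1}=\Theta(X_{i+1})$. If $F$ agrees with $X_i$ below $k$, the first term in (8) tends to zero, uniformly in $F$. For every other $F$ the function is negative. So the upper limit is nonpositive.

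By induction, the functions (8) have a nonpositive upper limit at exactly one point, namely $\bar v=(\Theta(X_1),\dots,\Theta(X_R))$. At $\bar v$ every listed function is at most $1$. The same argument shows that the upper limit of (9) at $\bar v$ is $\mathbf 1_{X_R}(j_0)$. Hence (7) has a solution if and only if $\varphi$ is true.

By Proposition 7 a chain always exists, and a vanishing chain exists exactly when $\varphi$ is true. Propositions 5 and 1, whose constructions are effective, now give (a) and (b). The last assertion follows from Tarski's theorem that the set of true sentences is not arithmetical [17, Chapter 14]. *Q.E.D.*

When $\varphi$ is false, the proof of Proposition 5 still gives a costate which satisfies the dual constraints at zero cost, apart from one jump in one component at $t=1$. The whole difficulty of arithmetic is therefore contained in the question of whether a single δ-function can be avoided.
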